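\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cyl}{\mathbb{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hom}{\mathrm{H}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{MC}{Maslov condition of order $q$}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Maslov Index and the Order of Robustly Stabilizing Feedback for Planar Homogeneous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For planar homogeneous control systems facing a bounded adversary, the least number of states of a continuous time-invariant stabilizing controller is determined near the threshold of stabilizability, assuming that the Isaacs Hamiltonian vanishes on an exact essential curve and is positive, with linear growth, on one side of it. This number is the largest Maslov index of the curve, unless some index is negative, in which case no finite number suffices. Time-varying controllers do no better if the Hamiltonian is nonnegative. The same methods yield a single planar linear differential inclusion for which every nonnegative integer is the least controller order for some interval of bounds on the feedback gain.
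\end{abstract}

\section{Introduction}\label{sec:intro}

Let a control $u$ and an adversary $d$, each ranging over a compact convex set, act on the plant
\begin{equation}\label{eq:plant}
\dot x=f(x,u)+F(x,d),\qquad x\in\R^2,
\end{equation}
where $f$ and $F$ are homogeneous of degree one in $x$ and linear in $u$ and $d$.
A controller measures $x$ and may carry $q$ states of its own.
The \concept{minimal order problem} asks for the least $q$ for which a continuous controller stabilizes the origin against all adversaries.

The necessary conditions of Brockett \cite{brockett} and Coron \cite{coron90} show that topology can preclude continuous stabilization.
They were extended to compact targets as the adversary condition of Kvalheim and Koditschek \cite{kk} and the homology condition of Kvalheim \cite{k-obs}.
These extensions were compared in \cite{k-rel}, which is the starting point of this paper, and recently in \cite{jsj}. A version of Brockett's condition for gain-limited feedback appears in \cite{cj}.
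All of these tests concern zeros of the closed-loop vector field, and their adversaries are arbitrarily weak and have no memory.
Their verdict can often be escaped by using time-varying feedback \cite{coron92}, and adding a controller state can also help \cite{cp}.

For an adversary of fixed strength, much of the literature points the other way.
Memory does not improve linear $H_\infty$ state feedback \cite{kpr}, and it is not needed to stabilize switched linear systems with unconstrained inputs \cite{adg}.
Dynamic feedback is known to help with unknown constant parameters in discrete time \cite{shw,zos}.
These works compare static with dynamic feedback, and do not determine how many controller states are needed.

This paper solves the minimal order problem for a class of plants by applying homology to adversaries that have memory.
The \concept{Isaacs Hamiltonian} $H(\theta,p)$ is the least upper rate that the control can guarantee for $\frac{d}{dt}\log|x|+p\dot\theta$, where $\theta$ is the polar angle.
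Suppose that $H$ vanishes on a simple closed curve $L$ that goes once around the $(\theta,p)$-cylinder and has $\oint_Lp\,d\theta=0$.
Suppose also that $H$ is positive, with linear growth, on one side of $L$.
The \concept{Maslov index} $\mu$ counts the clockwise half-turns made by the tangent of $L$.
The main result (Theorem~\ref{th:main}) is that, after a damping term $-\lambda x$ with small $\lambda>0$ is added to \eqref{eq:plant},
\begin{equation}\label{eq:formula}
\textnormal{least order of a time-invariant stabilizing controller}=
\begin{cases}\max_L\mu&\textnormal{if }\min_L\mu=0,\\ \infty&\textnormal{if }\min_L\mu<0.\end{cases}
\end{equation}
For $\lambda<0$ there is no such controller.
If $H\ge0$ everywhere, the same conclusions hold for time-varying controllers.

The obstruction is present for fully actuated linear plants with limited gain.
Theorem~\ref{th:linear} provides one compact convex set $\B$ of $2\times2$ matrices such that the least order for
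\begin{equation}\label{eq:linear}
\dot x=B(t)x+w,\qquad B(t)\in\B,\qquad |w|\le\gamma|x|,
\end{equation}
takes each of the values $0,1,2,\dots$ on an interval of gains $\gamma$, whether or not time-varying controllers are allowed.
For this plant, every additional controller state strictly lowers the gain needed for stability.

Several ingredients come from elsewhere.
The controllers are built from Lyapunov functions in the manner of \cite{artstein,fk}.
Generating functions made from twist maps go back to Chaperon \cite{chaperon} (see also \cite{gole}), and the use of their Morse indices and minimax levels follows Viterbo \cite{v87,v92}.
Lemma~\ref{lem:factor} is akin to the realization of meanders with nonnegative indices by Fiedler and Rocha \cite{fr}.

Curves and twist maps are treated in \S\ref{sec:prelim}, and plants and controllers in \S\ref{sec:systems}.
A sufficient condition is proved in \S\ref{sec:suff} and a necessary one in \S\ref{sec:nec}. The two are matched in \S\ref{sec:rel}.
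No formula is claimed for plants of higher dimension, or for planar plants without a curve $L$ as above.

\section{Preliminaries}\label{sec:prelim}

Singular homology with coefficients in $\Z/2$ is denoted by $\Hom_\bullet$.
If $Z$ is a relatively closed subset of each of two open subsets $O,O_1$ of a space, then excision identifies $\Hom_\bullet(O,O\setminus Z)$ with $\Hom_\bullet(O_1,O_1\setminus Z)$.
If $O$ is an $n$-manifold, then $\Hom_j(O,O\setminus Z)$ vanishes for $j>n$, and for $j=n$ it is the group of compactly supported continuous functions $Z\to\Z/2$ \cite[Thm~VI.7.8]{bredon}.

The cylinder $\cyl:=(\R/2\pi\Z)\times\R$ has coordinates $(\theta,p)$ and the flat metric, and the $p$-direction is called vertical.
An \concept{essential curve} is a smoothly embedded noncontractible circle $L\subset\cyl$, oriented so that $\theta$ gains $2\pi$ along it.
Its \concept{sides} are the two components of $\cyl\setminus L$.
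An \concept{exact curve} is an essential curve with $\oint_Lp\,d\theta=0$.

Let $\tilde L\colon\R\to\R^2$ lift a periodic regular parametrization of $L$.
Write the direction of $\tilde L(s')-\tilde L(s)$ for $s<s'$, and of the tangent for $s=s'$, as $(\sin\alpha(s,s'),\cos\alpha(s,s'))$.
As in Hopf's proof of the theorem of turning tangents, $\alpha$ can be chosen continuous on $\{s\le s'\}$.
It is made unique by requiring $\alpha\to\pi/2$ as $s'-s\to\infty$.
Its values on the diagonal define the \concept{angle} $\alpha\colon L\to\R$, measured clockwise from the upward vertical.
At points where the tangent is not vertical, the \concept{Maslov index} is
\[
\mu:=\lfloor\alpha/\pi\rfloor .
\]
It takes finitely many values. The graph of a function of $\theta$ has $0<\alpha<\pi$.

Along an isotopy of $\cyl$ starting at the identity, the derivative at each point acts on angles by a continuous family of increasing homeomorphisms of $\R$. These start at the identity and commute with translation by $\pi$.
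By continuity, they carry the angle of an essential curve to that of its image.

\begin{lemma}\label{lem:angle}
Let $L$ be an exact curve.
\begin{enumerate}
\item[(a)] At the highest and the lowest point of $L$ on any vertical line, $0\le\alpha\le\pi$. In particular, $\mu$ takes the value $0$.
\item[(b)] If $L$ meets the graph of a smooth function on $\R/2\pi\Z$, then at some common point the angle of $L$ is at most that of the graph.
\item[(c)] Let $\mu(\ell)=j$ and $j'\in\{j-1,j+1\}$. An arbitrarily small neighborhood of $\ell$ supports a modification of $L$ to an exact curve whose indices are those of $L$ together with $j'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If no point of $\tilde L$ lies directly above $\tilde L(s)$, then $\alpha(s,s')\in(0,2\pi)$ for $s'>s$ and $\alpha(s',s)\in(-\pi,\pi)$ for $s'<s$.
Let $s'\to s$.
For a lowest point the two intervals are exchanged.

(b) After a vertical shear it may be assumed that the graph is $\{p=0\}$.
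Let $s_0$ maximize $p$ along $\tilde L$, so that $\alpha(s_0,s_0)=\pi/2$ by (a). Let $s_1$ be the largest parameter not exceeding $s_0$ at which $p=0$.
For $s_1\le s\le s_0$, both $\cos\alpha(s,s_0)$ and $\cos\alpha(s_1,s)$ are nonnegative.
Moving from $(s_0,s_0)$ to $(s_1,s_0)$ and then to $(s_1,s_1)$ gives $|\alpha(s_1,s_1)|\le\pi/2$.

(c) Choose $\beta$ so that $(\beta-\pi,\beta)$ contains $\alpha(\ell)$ and $\pi\max(j,j')$.
In linear coordinates whose second axis has angle $\beta$, the curve is a graph near $\ell$.
Add to this graph a uniformly small function with small support and zero integral, whose derivative takes very large values of both signs.
The new curve is exact. On the new arc its angles lie in $(\beta-\pi,\beta)$ and come close to both endpoints.
\end{proof}

Consider smooth functions
\begin{equation}\label{eq:h}
h(z,\theta)=\tfrac a2(\theta-z)^2+k(z,\theta),\qquad a\ne0,\qquad k(z+2\pi,\theta+2\pi)=k(z,\theta),
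\end{equation}
such that $k$ and each of its derivatives are bounded and $\inf(-\partial_1\partial_2h/a)>0$.
The rule $\psi(z,-\partial_1h)=(\theta,\partial_2h)$ defines a bi-Lipschitz diffeomorphism $\psi\colon(z,P)\mapsto(\theta,p)$ of $\R^2$ and of $\cyl$.
It is called a \concept{twist}, positive or negative according to the sign of $a$.
Since $p\,d\theta-P\,dz=dh$, twists and their inverses preserve exactness. Also, $p-P$ is bounded.

Scaling first $k$ and then $1/a$ to zero deforms $\psi$ to the identity through twists of the same sign.
Hence $\psi$ sends the angle $0$ to an angle $\beta$, depending on the point, with
\begin{equation}\label{eq:beta}
\beta\in(0,\pi)\textnormal{ if }a>0,\qquad\beta\in(-\pi,0)\textnormal{ if }a<0,
\end{equation}
and it sends the angle $j\pi$ to $\beta+j\pi$ for $j\in\Z$.
Thus a positive twist raises the index by $0$ or $1$, and a negative twist lowers it by $0$ or $1$.

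A \concept{chain} is a sequence of twists $\psi_1,\dots,\psi_m$, of which $m_+$ are positive and $m_-$ are negative.
It \concept{presents} the curve $L=\psi_m\circ\dots\circ\psi_1(\{p=0\})$, and its \concept{action} is
\[
S(z,\theta):=\sum_{i=1}^mh_i(z_i,z_{i+1}),\qquad z\in\R^m,\quad z_{m+1}:=\theta.
\]
Put $P_i:=-\partial_1h_i(z_i,z_{i+1})$ and $p_{i+1}:=\partial_2h_i(z_i,z_{i+1})$. Then $\psi_i(z_i,P_i)=(z_{i+1},p_{i+1})$ and
\begin{equation}\label{eq:dS}
\partial_{z_1}S=-P_1,\qquad\partial_{z_i}S=p_i-P_i\quad(2\le i\le m),\qquad\partial_\theta S=p_{m+1}.
\end{equation}
So the critical points of $S(\cdot,\theta)$ correspond to the points $(\theta,\partial_\theta S)$ of $L$.
The next lemma is a form of standard facts \cite{chaperon,v87,gole}. A proof is included to fix the normalization.

\begin{lemma}\label{lem:chain}
Let $\ell=(\theta_0,p_0)$ be a point with nonvertical tangent on an exact curve $L$.
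There is a chain presenting $L$ such that the critical point $z^*$ of $S(\cdot,\theta_0)$ corresponding to $\ell$ is nondegenerate of index $m_-+\mu(\ell)$, and its Hessian has a maximal positive definite subspace contained in $\{z_1=0\}$.
\end{lemma}

\begin{proof}
Join $\{p=0\}$ to $L$ by an isotopy of essential curves, translated vertically so that all are exact.
The velocity contracted with the area form is then an exact form on each curve. Extending its primitives gives a compactly supported Hamiltonian isotopy carrying $\{p=0\}$ to $L$.
Its final map is a product of compactly supported area-preserving maps $\phi$ that are $C^1$-close to the identity.
With $T(z,P):=(z+P,P)$, the map $T^{-1}$ is a negative twist.
The map $\phi\circ T$ is a positive twist, with $h$ a primitive of $p\,d\theta-P\,dz$, because it satisfies $\partial\theta/\partial P>0$ and equals $T$ for large $|P|$.
Since $\phi=(\phi\circ T)\circ T^{-1}$, some chain presents $L$.

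The Hessian $Q$ at $z^*$ is tridiagonal, with off-diagonal entries $b_i:=\partial_1\partial_2h_i$.
Let $t_1=1,t_2,\dots,t_{m+1}$ be the horizontal components of the successive images of the tangent vector $(1,0)$.
Linearizing \eqref{eq:dS} gives $b_{i-1}t_{i-1}+Q_{ii}t_i+b_it_{i+1}=0$ for $1\le i\le m$, where $b_0t_0:=0$.
Since $t_{m+1}\ne0$, the form $Q$ is nondegenerate.

Replacing $(1,0)$ by $(1,\epsilon)$ amounts to adding $\epsilon$ to $Q_{11}$, so it may be assumed that no $t_i$ vanishes.
The pivots of Gaussian elimination on $Q$ are then $-b_it_{i+1}/t_i$.
For a positive twist, the pivot is negative exactly when the Maslov index rises.
For a negative twist, it is negative exactly when the Maslov index does not fall.
Hence $Q$ has index $m_-+\mu(\ell)$.

Finally, prepend the twist with $h=\frac a2(z_1-z_0)^2$ and $a<0$, which fixes $\{p=0\}$.
The new Hessian is $Q+a(z_1-z_0)^2$, so its index and $m_-$ both rise by one.
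If $|a|$ is small, a maximal positive definite subspace for $Q$, placed in $\{z_0=0\}$, is also one for the new Hessian.
Renumbering the variables finishes the proof.
\end{proof}

\section{Control Systems and Dynamic Feedback}\label{sec:systems}

A \concept{plant} is a system \eqref{eq:plant} with
\[
f(x,u)=\sum_iu_if_i(x),\quad u\in U,\qquad F(x,d)=\sum_jd_jF_j(x),\quad d\in D.
\]
Here $U$ and $D$ are nonempty compact convex subsets of Euclidean spaces. The vector fields $f_i,F_j$ on $\R^2$ are positively homogeneous of degree one and smooth away from $0$.
A drift is included by holding a coordinate of $d$ fixed.
The system \eqref{eq:linear} is the plant with $D=\B$, $U=\{|u|\le\gamma\}$ and $w=u_1x+u_2Jx$, where $J$ is the counterclockwise quarter turn.

Write $x=e^\rho n_\theta$ with $n_\theta:=(\cos\theta,\sin\theta)$, and put $\xi:=n_\theta+pJn_\theta$.
The rates $\dot\rho$ and $\dot\theta$ are bounded, and $\dot\rho+p\dot\theta=\langle\xi,f(n_\theta,u)+F(n_\theta,d)\rangle$.
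The Isaacs Hamiltonian is the continuous function on $\cyl$ given by
\[
H(\theta,p):=\min_{u\in U}\langle\xi,f(n_\theta,u)\rangle+\max_{d\in D}\langle\xi,F(n_\theta,d)\rangle .
\]

A \concept{controller of order $q$} consists of a smooth $q$-manifold $Y$ without boundary and equations
\[
u=u(t,x,y)\in U,\qquad\dot y=g(t,x,y)\in T_yY,
\]
whose right sides are continuous on $[0,\infty)\times(\R^2\setminus\{0\})\times Y$.
It is \concept{time-invariant} if they do not depend on $t$.
Solutions of the closed loop are taken over all measurable $D$-valued signals $d$, and uniqueness is not assumed.

A controller \concept{exponentially stabilizes} the plant if $Y=\R^q$, the closed-loop vector fields extend to globally Lipschitz ones on $\R^2\times\R^q$, and there are $C,c>0$ such that every solution satisfies
\[
|x(t)|+|y(t)|\le Ce^{-ct}(|x(0)|+|y(0)|).
\]
It \concept{confines} the plant if there are a circle $\{\rho=\rho_0\}$ and a continuous map $y_0$ from it to $Y$ with the following property: all maximal solutions starting on the graph of $y_0$ at $t=0$ exist for $t\ge0$, and they obey a common bound on $|x(t)|$.

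\begin{remark}
Confinement follows from Lyapunov stability of the closed loop, uniform in $d$.
The controllers constructed below exponentially stabilize, while those ruled out do not even confine.
The results therefore apply to every notion of stabilization between these two.
\end{remark}

The following condition on an exact curve $L$ appears in both of the next two sections.

\begin{MC}
At every point of $L$ with nonvertical tangent, $0\le\mu\le q$.
\end{MC}

\section{A Sufficient Condition for Feedback Stabilizability}\label{sec:suff}

\begin{theorem}\label{th:suff}
If $H<0$ on an exact curve satisfying the Maslov condition of order $q$, then a time-invariant controller of order $q$ exponentially stabilizes the plant.
\end{theorem}

The proof removes one half-turn of the curve for each controller state.

\begin{lemma}\label{lem:factor}
Let $L$ be an exact curve with $0<\alpha<(N+1)\pi$, where $N\ge1$.
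There is a positive twist $\psi$ such that the angles of $\psi^{-1}(L)$ lie in $(0,N\pi)$.
\end{lemma}

\begin{proof}
Call a slope $\cot\beta$, with $0<\beta<\pi$, admissible at a point of $L$ if $\beta<\alpha<\beta+N\pi$ there.
By \eqref{eq:beta} and the sentence containing it, it suffices to find a positive twist sending vertical lines to graphs whose slopes are admissible along $L$.

The admissible slopes at a point form an interval containing $\cot(\alpha/(N+1))$. Where $\alpha<\pi$, all slopes above $\cot\alpha$ are admissible.
Extend $\cot(\alpha/(N+1))$ to a bounded smooth function $s_0$ on $\cyl$.
Fix a closed interval $I$ of positive length $|I|$ consisting of regular values of $\theta|_L$.
Let $E$ be the closed set of points over $I$ lying on or above the highest arc of $L$, or on or below the lowest.
By Lemma~\ref{lem:angle}(a), there is a compactly supported smooth $\chi\colon\cyl\to[0,1]$ equal to $0$ on $E$ and to $1$ on $\{\alpha\ge\pi\}\subset L$.
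For a large constant $a>0$, the slope field $s:=\chi s_0+(1-\chi)a$ is admissible along $L$, and $a|I|>2\pi\sup|s_0|$.

The equation $dp/d\theta=s(\theta,p)$ has no $2\pi$-periodic solution.
Indeed, the graph of such a solution cannot meet $L$, by admissibility and Lemma~\ref{lem:angle}(b).
It therefore lies in $E$ over $I$, so $p$ gains at least $a|I|-2\pi\sup|s_0|>0$ in one period, a contradiction.

The gain over a period is thus a nowhere-zero continuous function of the initial value. It equals $2\pi a$ for large $|p|$, so it has a positive lower bound.
Hence each solution equals $a(\theta-z)$ for large $\theta$, for a unique $z\in\R$. Denote this solution by $\Pi(z,\theta)$.
The function $\Pi$ is smooth and invariant under $(z,\theta)\mapsto(z+2\pi,\theta+2\pi)$, and $\partial_z\Pi<0$ by the variational equation.
For very negative $\theta-z$ it equals $a(\theta-z)+b(z)$, with $b$ periodic and $b'<a$.

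In a region where $\theta-z$ is so negative that $a(\theta-z)+\sup|b|<\min_Lp$, replace $b(z)$ by $\chi_1(\theta-z)b(z)$, where $\chi_1$ passes from $1$ to $0$ as its argument decreases.
If $|\chi_1'|$ is small, then $\partial_z\Pi=-a+\chi_1b'-\chi_1'b$ stays negative.
Nothing has changed near $L$, and now $\Pi=a(\theta-z)$ for large $|\theta-z|$.
Therefore $h(z,\theta):=\int_z^\theta\Pi(z,t)\,dt$ has the form \eqref{eq:h}. Its twist sends the vertical line over $z$ to the graph of $\Pi(z,\cdot)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suff}]
The given curve $L$ has $0\le\alpha\le(q+1)\pi$.
Choose a compactly supported Hamiltonian equal to $p^2/2$ near $\{\alpha=0\}$ and to $-p^2/2$ near $\{\alpha=(q+1)\pi\}$.
Near these sets its flow is $(\theta,p)\mapsto(\theta\pm tp,p)$.
Flowing for a short time makes both angle inequalities strict, and preserves exactness and the inequality $H|_L<0$.

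By $q$ applications of Lemma~\ref{lem:factor}, $L$ is the image under $q$ positive twists of an exact curve with $0<\alpha<\pi$. The latter is the graph of $k_0'$ for a smooth periodic function $k_0$.
Add $k_0(z_1)$ to the action of these twists, and express the sum in terms of $\theta$ and $v_i:=\sqrt{a_i}\,(z_{i+1}-z_i)$.
This gives a function
\[
V(\theta,v)=\tfrac12|v|^2+b(\theta,v)\quad\textnormal{on }(\R/2\pi\Z)\times\R^q,
\]
where $b$ and its derivatives are bounded.
By \eqref{eq:dS}, $(\theta,\partial_\theta V)\in L$ on the compact set $\mathcal C:=\{\nabla_vV=0\}$.
Cutting off $b$ for large $|v|$ does not change $\mathcal C$, so it may be assumed that $b=0$ for $|v|\ge r$ and that $\mathcal C\subset\{|v|<r\}$.

Since $H<0$ on $L$ and $U$ is convex, a partition of unity gives a smooth $u(\theta,v)\in U$, constant for $|v|\ge r$, such that $\max_d(\dot\rho+\partial_\theta V\,\dot\theta)<0$ on $\mathcal C$.
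This maximum is bounded and continuous, and $|\nabla_vV|$ has a positive lower bound outside any neighborhood of $\mathcal C$.
Hence there are $c,C>0$ with
\[
\dot\rho+\partial_\theta V\,\dot\theta\le-2c+C|\nabla_vV|\quad\textnormal{for all }\theta,v,d.
\]

Define the controller by
\[
u=u(\theta,v),\qquad\dot y=-K|x|\nabla_vV(\theta,v),\qquad v:=y/|x|.
\]
Where $|y|\ge r|x|$, the control is constant and $\dot y=-Ky$.
The closed loop therefore extends across $x=0$. It is homogeneous of degree one and locally Lipschitz away from the origin, hence globally Lipschitz.
Moreover, $\dot v=-K\nabla_vV-\dot\rho\,v$ and $|v|\le|\nabla_vV|+\sup|\nabla_vb|$.
After enlarging $C$ independently of $K$, and then taking $K$ large,
\[
\tfrac{d}{dt}(\rho+V)\le-2c+C|\nabla_vV|-(K-C)|\nabla_vV|^2\le-c .
\]

So $|x|e^V$ decays exponentially when $x\ne0$.
This function is at least a positive multiple of $|x|+|y|$, and it is at most a multiple of $|x|$ on $\{|y|\le r|x|\}$.
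Until a solution first enters that set, it satisfies $r|x(t)|\le|y(t)|=e^{-Kt}|y(0)|$.
These estimates give exponential stability.
\end{proof}

\section{A Necessary Condition for Feedback Stabilizability}\label{sec:nec}

\begin{theorem}\label{th:nec}
For every exact curve $L$ there is $\varepsilon\in(0,1]$ with the following property.
Assume that a plant satisfies, for some $\kappa>0$,
\begin{equation}\label{eq:wall}
H\ge\kappa\,(\dist(\cdot,L)-\varepsilon)\quad\textnormal{on one side of }L.
\end{equation}
If a time-invariant controller of order $q$ confines the plant, then $L$ satisfies the Maslov condition of order $q$.
If in addition $H\ge-\kappa\varepsilon$ on all of $\cyl$, the same is true for time-varying controllers.
\end{theorem}

The idea is to give the adversary the variables $z$ of a chain as memory.
It can then keep $\rho+S$ almost nondecreasing on a whole cycle of closed-loop states.
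If the controller has too few states, a homology group vanishes, and the cycle can be exchanged for a homologous one on which $\rho+S$ is larger by a fixed amount.
Repeated exchanges force $\rho$ to grow.

Fix a point $\ell\in L$ with nonvertical tangent, write $\mu=\mu(\ell)$, and take $S$, $\theta_0$, $z^*$ from Lemma~\ref{lem:chain}.
Split $\R^m=E^-\oplus E^+$ into subspaces on which the Hessian is negative and positive definite, with $E^+\subset\{z_1=0\}$ and $\dim E^-=m_-+\mu$.
Put $W(z'):=S(z',\theta_0)-S(z^*,\theta_0)$.
There are $r\in(0,\pi)$ and $\delta>0$ such that the closed discs $\Delta^\pm\subset z^*+E^\pm$ of radius $r$ about $z^*$ satisfy
\begin{equation}\label{eq:discs}
\pm W\ge0\textnormal{ on }\Delta^\pm,\qquad\pm W\ge\delta\textnormal{ on }\partial\Delta^\pm.
\end{equation}

In the next two lemmas, $Y$ is a $q$-manifold and $R\subset\R^2\times Y$ is any open set of states $(\theta,\rho,y)$.
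Points of $M:=\R^{m-1}\times R$ are written $\zeta=(z_2,\dots,z_m,\theta,\rho,y)$. Define
\begin{align*}
\Lambda(z_1,\zeta)&:=\rho+S(z,\theta),& M^c&:=\{\zeta\in M:\Lambda(z_1^*,\zeta)>c\},\\
\Psi(z',\zeta)&:=\Lambda(z_1',\zeta)-W(z'),& O^c&:=\{(z',\zeta)\in\R^m\times M:\Psi(z',\zeta)>c\}.
\end{align*}

\begin{lemma}\label{lem:vanish}
If $\mu<0$ or $\mu>q$, then $\Hom_{m+\mu}(O^c,O^{c+\delta})=0$ for every $c\in\R$.
\end{lemma}

\begin{proof}
Put $z_{m+1}=\theta$ and $z'_{m+1}=\theta_0$.
For $1\le i\le m+1$, let $X_i$ be the manifold of tuples $(z_i,\dots,z_m;z_i',\dots,z_m';\theta,\rho,y)$ with $z_i=z_i'$ and $(\theta,\rho,y)\in R$. On $X_i$ define
\[
\Psi_i:=\rho+S(z^*,\theta_0)+\sum_{l=i}^m\big(h_l(z_l,z_{l+1})-h_l(z_l',z_{l+1}')\big),\qquad O_i^c:=\{\Psi_i>c\}.
\]
Then $O_1^c=O^c$. It will be shown that, for $i\le m$ and all $j$,
\begin{equation}\label{eq:shift}
\Hom_j(O_i^c,O_i^{c+\delta})\cong\Hom_{j-1}(O_{i+1}^c,O_{i+1}^{c+\delta}).
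\end{equation}

Let $w:=z_{i+1}-z_{i+1}'$.
By the twist inequality, the derivative of $\Psi_i$ in the common variable $z_i=z_i'$ has modulus at least a positive constant times $|w|$.
On $\{w\ne0\}$, the function $\Psi_i$ can therefore replace this variable as a coordinate ranging over $\R$.
So the part of the pair $(O_i^c,O_i^{c+\delta})$ in $\{w\ne0\}$ has zero homology.
Excision and the exact sequence of a triple give
\[
\Hom_j(O_i^c,O_i^{c+\delta})\cong\Hom_j(O_i^c,O_i^c\setminus Z),\qquad Z:=\{w=0,\ c<\Psi_i\le c+\delta\}.
\]
The hypersurface $\{w=0\}$ is $\R\times X_{i+1}$, and $\Psi_i=\Psi_{i+1}$ on it.
With $w$ as a coordinate, excision identifies the last group with the $j$-th homology of
\[
(\R,\R\setminus\{0\})\times\R\times(O_{i+1}^c,O_{i+1}^{c+\delta}).
\]
The K\"unneth theorem now gives \eqref{eq:shift}.

Thus the group in the statement is $\Hom_\mu(O_{m+1}^c,O_{m+1}^{c+\delta})$.
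Here $O_{m+1}^c$ is open in the $(q+1)$-manifold $\{\theta_0\}\times\R\times Y$, and $\Psi_{m+1}$ is $\rho$ plus a constant.
The group vanishes if $\mu<0$ or $\mu>q+1$.
From any point of $\{c<\Psi_{m+1}\le c+\delta\}$ one can decrease $\rho$ slightly without leaving this set, so the set has no nonempty compact relatively open subset.
Hence the group also vanishes if $\mu=q+1$ (\S\ref{sec:prelim}).
\end{proof}

\begin{lemma}\label{lem:exchange}
Assume that $\mu<0$ or $\mu>q$.
Let $(Q,Q')$ be a finite polyhedral pair and $\Gamma\colon[z_1^*-r,z_1^*+r]\times Q\to M$ be continuous.
Assume that $\Lambda(z_1,\Gamma(z_1,s))$ exceeds $c$ for all $(z_1,s)$, and exceeds $c+\delta$ when $s\in Q'$.
Then $\Gamma(z_1^*,\cdot)$ induces the zero map $\Hom_{m_+}(Q,Q')\to\Hom_{m_+}(M^c,M^{c+\delta})$.
\end{lemma}

\begin{proof}
Fix $A\in\Hom_{m_+}(Q,Q')$.
By \eqref{eq:discs}, $G(z',s):=(z',\Gamma(z_1',s))$ defines a map
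\[
G\colon(\Delta^-,\partial\Delta^-)\times(Q,Q')\to(O^c,O^{c+\delta}).
\]
The class $G_*([\Delta^-]\times A)$ has degree $m_-+\mu+m_+=m+\mu$, so it vanishes by Lemma~\ref{lem:vanish}.

Write $z'=z^*+e^-+e^+$ with $e^\pm\in E^\pm$, and define
\[
Z:=\{(z',\zeta)\in O^c:z'\in\Delta^+,\ \zeta\notin M^{c+\delta}\},\qquad
O':=\{(z',\zeta)\in O^c:|e^+|<r,\ \zeta\in M^c\}.
\]
The set $Z$ is closed in $O^c$, and $O'$ is open.
For $z'\in\Delta^+$ one has $z_1'=z_1^*$, so $\Psi=\Lambda(z_1^*,\zeta)-W(z')$.
By \eqref{eq:discs}, $Z$ is therefore disjoint from $O^{c+\delta}$ and contained in $O'$.
A point of $O'$ with $e^-=0$ and $\zeta\notin M^{c+\delta}$ belongs to $Z$.
Inclusion, excision, and the map $(z',\zeta)\mapsto(e^-,\zeta)$ thus induce
\begin{multline*}
\Hom_\bullet(O^c,O^{c+\delta})\to\Hom_\bullet(O^c,O^c\setminus Z)\cong\Hom_\bullet(O',O'\setminus Z)\\
\to\Hom_\bullet\big((E^-,E^-\setminus\{0\})\times(M^c,M^{c+\delta})\big).
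\end{multline*}

The image of $G_*([\Delta^-]\times A)$ under this composite is computed as follows.
Since $G(z',s)\notin Z$ when $e^-\ne0$, the disc $\Delta^-$ may be replaced in the second group by an arbitrarily small concentric disc $\Delta$.
By compactness of $Q$ and $Q'$, if $\Delta$ is small then $G(\Delta\times Q)\subset O'$, and
\[
(z',s)\mapsto\big(e^-,\Gamma(z_1^*+t(z_1'-z_1^*),s)\big),\qquad0\le t\le1,
\]
is a homotopy of maps of pairs into the last pair.
Hence the image is $[\Delta]\times\Gamma(z_1^*,\cdot)_*A$, and this class must vanish.
The cross product with $[\Delta]$ is injective, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Let $P(\theta,p)$ be the second coordinate of $(\psi_m\circ\dots\circ\psi_1)^{-1}$, and let $C_0$ be a Lipschitz constant for $P$.
Then $L=P^{-1}(0)$, the sides of $L$ are $\{\pm P>0\}$, and $|P|\le C_0\dist(\cdot,L)$.
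Make the choices above for one point $\ell$ of each of the finitely many indices of $L$, and take $\varepsilon\in(0,1]$ so small that
\begin{equation}\label{eq:eps}
32\pi C_0\varepsilon\le\delta
\end{equation}
for each of them.

Suppose that a controller as in the statement confines the plant although the Maslov condition fails. Fix a chosen point $\ell$ with $\mu<0$ or $\mu>q$.
Assume that \eqref{eq:wall} holds on $\{P>0\}$. For the other side, replace $P$ by $-P$ in \eqref{eq:sigma} and reverse the motion of $z_1$ below.

\emph{Step 1: constants and reachable sets.}
Let $\bar\rho-1$ bound $\rho$ along the confined solutions.
Put $v_i:=z_{i+1}-z_i$, and let $v^+\in\R^{m_+}$ consist of the $v_i$ with $a_i>0$.
With $b:=\sup|S-\sum_ia_iv_i^2/2|$ and $\bar c:=\bar\rho+b$,
\begin{equation}\label{eq:top}
\rho\le\bar\rho\textnormal{ and }\Lambda>\bar c\quad\Longrightarrow\quad v^+\ne0.
\end{equation}
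Put $c_j:=\rho_0-b-1+j\delta/2$, and let $n$ be the least positive integer with $c_n\ge\bar c$. Define
\[
\nu_j:=\bar c+\delta+(n-j)\delta/2,\qquad\omega_0:=\kappa/C_0,\qquad\tau:=4\pi/\omega_0 .
\]
Note that $\nu_j>\max(c_j,\bar c)$ for $0\le j\le n$.

The closed loop is a differential inclusion with continuous, compact, convex values.
Its solutions on $[0,n\tau]$ from the graph of $y_0$ form a compact set, which depends upper semicontinuously on the initial states and on the right side \cite[\S\S7--8]{filippov}.
So the controller may be replaced by a smooth one for which $\rho\le\bar\rho$ on $[0,n\tau]$ along all solutions from an open neighborhood of that graph.
The replacement can be taken time-invariant if the original is, with $u$ still $U$-valued and with $g=0$ for $y$ outside a compact set.

For $0\le t\le n\tau$, let $R_t$ be the set of states reachable from this neighborhood at time $t$, with $\theta$ lifted to $\R$.
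In the time-invariant case, let $R_t$ instead be the set reachable at times up to $t$.
Each $R_t$ is open, since each signal $d$ gives a flow by homeomorphisms.
It is invariant under $\theta\mapsto\theta+2\pi$, and $\rho\le\bar\rho$ on it.
Write $M_j$ for the space $M$ built from $R=R_{j\tau}$.

\emph{Step 2: the adversary.}
A partition of unity gives a smooth map $d\colon\cyl\to D$ with
\[
\tilde H(\theta,p):=\min_{u\in U}\langle\xi,f(n_\theta,u)\rangle+\langle\xi,F(n_\theta,d(\theta,p))\rangle>H(\theta,p)-\kappa\varepsilon .
\]
There is a smooth $\sigma\colon\cyl\to(0,1]$ such that
\begin{equation}\label{eq:sigma}
\sigma\tilde H>\omega_0\max(P,0)-2\kappa\varepsilon .
\end{equation}
Indeed, the value $1$ works where $P\ge0$ by \eqref{eq:wall}, a small positive value works at any other point, and these choices can be patched by a partition of unity.
In the time-varying case, the assumption $H\ge-\kappa\varepsilon$ permits $\sigma\equiv1$, and this choice is made.

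Given $\omega\in[0,\omega_0]$, put $p:=\partial_\theta S(z,\theta)$.
Run the closed loop with $d=d(\theta,p)$ and with its vector field multiplied by $\sigma(\theta,p)$, together with
\begin{equation}\label{eq:adv}
\dot z_1=\omega,\qquad\dot z_i=K\,\partial_{z_i}S\quad(2\le i\le m).
\end{equation}
This system is smooth and has no finite escape time, since $\nabla S$ grows at most linearly.
The factor $\sigma$ only slows time along a solution, and it equals $1$ in the time-varying case.
So a state in $R_t$ is carried in time $t'$ to a state in $R_{t+t'}$, as long as $t+t'\le n\tau$.

Put $e:=(\partial_{z_2}S,\dots,\partial_{z_m}S)$.
By \eqref{eq:dS}, the points $(z_i,P_i)$ follow an orbit of the chain up to the errors $e$.
The maps $\psi_i^{-1}$ are Lipschitz, so $|P_1-P(\theta,p)|\le C_1|e|$ for a constant $C_1$.
Hence, for $K$ large and whatever the control does, \eqref{eq:sigma} gives
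\[
\dot\Lambda\ge\sigma\tilde H-\omega P_1+K|e|^2\ge-2\kappa\varepsilon-\omega_0C_1|e|+K|e|^2\ge-4\kappa\varepsilon .
\]
By \eqref{eq:eps}, $\Lambda$ loses at most $4\kappa\varepsilon\tau=16\pi C_0\varepsilon\le\delta/2$ in time $\tau$.

\emph{Step 3: induction.}
It is claimed that, for $0\le j\le n$, the homomorphism
\begin{equation}\label{eq:degree}
v^+_*\colon\Hom_{m_+}(M_j^{c_j},M_j^{\nu_j})\to\Hom_{m_+}(\R^{m_+},\R^{m_+}\setminus\{0\})
\end{equation}
is nonzero. It is defined by \eqref{eq:top}, with $z_1=z_1^*$.
The claim for $j=n$ is a contradiction, because $v^+$ has no zero on $M_n^{c_n}$.

For $j=0$, let $v^+$ range over a large ball and let the remaining $v_i$ vanish.
This determines $z_2,\dots,z_m,\theta$. Take $\rho=\rho_0$ and $y=y_0(x)$.
Then $\Lambda>c_0$ on the ball and $\Lambda>\nu_0$ on its boundary, which proves the claim.

Assume the claim for some $j<n$.
Represent a class with nonzero image by a class on a finite polyhedral pair $(Q,Q')$ and a map of this pair into $(M_j^{c_j},M_j^{\nu_j})$.
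Subtract $2\pi$ from $\theta$ and from every $z_i$, including $z_1=z_1^*$. This changes neither $\Lambda$ nor $v^+$.
Now run the system of Step~2 for time $\tau$, once for each $\omega$ with $|\omega\tau-2\pi|\le r$. All these $\omega$ lie in $[0,\omega_0]$.

Indexed by the final value of $z_1$, the endpoints define a continuous map
\[
\Gamma\colon[z_1^*-r,z_1^*+r]\times Q\to M_{j+1}.
\]
Throughout the motion, $\Lambda>c_j-\delta/2$ on $Q$ and $\Lambda>\nu_{j+1}$ on $Q'$.
In particular, $v^+$ never vanishes on $Q'$, by \eqref{eq:top}.
So $\Gamma(z_1^*,\cdot)$ carries the chosen class to a class in $\Hom_{m_+}(M_{j+1}^{c_j-\delta/2},M_{j+1}^{\nu_{j+1}})$ whose image under $v^+_*$ is still nonzero.

Lemma~\ref{lem:exchange}, applied with $c=c_j-\delta/2$ and $c+\delta=c_{j+1}$, shows that this class maps to zero in $\Hom_{m_+}(M_{j+1}^{c_j-\delta/2},M_{j+1}^{c_{j+1}})$.
By the exact sequence of the triple, it comes from $\Hom_{m_+}(M_{j+1}^{c_{j+1}},M_{j+1}^{\nu_{j+1}})$.
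Thus \eqref{eq:degree} is nonzero for $j+1$, and the proof is complete.
\end{proof}

\section{Relationships between the conditions}\label{sec:rel}

An exact curve $L$ is \concept{critical} for a plant if $H=0$ on $L$ and there is a side of $L$ on which $H>0$ and $\liminf_{|p|\to\infty}H/|p|>0$.
Let $\Sigma_\lambda$ denote the plant $\dot x=f(x,u)+F(x,d)-\lambda x$, whose Hamiltonian is $H-\lambda$.
The main result says that the conditions of \S\ref{sec:suff} and \S\ref{sec:nec} agree for these plants.

\begin{theorem}\label{th:main}
Let $L$ be a critical curve for a plant. There is $\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$ and all integers $q\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] A time-invariant controller of order $q$ exponentially stabilizes $\Sigma_\lambda$.
\item[(ii)] A time-invariant controller of order $q$ confines $\Sigma_\lambda$.
\item[(iii)] $L$ satisfies the Maslov condition of order $q$.
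\end{enumerate}
In particular, \eqref{eq:formula} holds. For $\lambda<0$, no time-invariant controller confines $\Sigma_\lambda$.
If $H\ge0$ on $\cyl$, then ``time-invariant'' may be omitted throughout.
\end{theorem}

\begin{proof}
Statement (i) implies (ii), and (iii) implies (i) by Theorem~\ref{th:suff}, since $H-\lambda<0$ on $L$.

Take $\varepsilon$ from Theorem~\ref{th:nec}.
By criticality, there is $\kappa>0$ such that $H\ge\kappa\dist(\cdot,L)$ at all points of the distinguished side whose distance from $L$ is at least $\varepsilon/2$.
Hence $H\ge\kappa(\dist(\cdot,L)-\varepsilon/2)$ on the whole side.
For $\lambda\le\lambda_0:=\kappa\varepsilon/2$, the function $H-\lambda$ therefore satisfies \eqref{eq:wall}. If $H\ge0$, it is also at least $-\kappa\varepsilon$ everywhere.
So (ii) implies (iii) by Theorem~\ref{th:nec}, for time-varying controllers as well when $H\ge0$.

If $\lambda<0$, then $H-\lambda>0$ near $L$.
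Lemma~\ref{lem:angle}(a,c) gives an exact curve $L'$ with a point of index $-1$ such that $H-\lambda>0$ on the closure of the corresponding side of $L'$.
There $H-\lambda\ge\kappa'\dist(\cdot,L')$ for some $\kappa'>0$.
Theorem~\ref{th:nec} applied to $L'$ gives the remaining assertions.
\end{proof}

\begin{remark}
Regular critical curves persist under perturbation.
If $H$ is smooth near $L$ and $dH\ne0$ on $L$, then $\oint p\,d\theta$ is strictly monotone across the nearby level curves.
Let the Hamiltonian of another plant be smooth and $C^1$-close to $H$ near $L$, and uniformly close to $H$ after division by $1+|p|$.
Then one of its level curves is exact, and this curve is critical once a multiple of $x$ is added to that plant.
\end{remark}

The next lemma shows that linear plants already produce all the curves needed below.

\begin{lemma}\label{lem:realize}
Let $\eta\colon\cyl\to\R$ be smooth, $\pi$-periodic in $\theta$, and constant for large $|p|$.
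For every sufficiently small $t>0$ there is a compact convex $\B\subset\R^{2\times2}$ for which the plant \eqref{eq:linear} has Hamiltonian
\begin{equation}\label{eq:Hgamma}
H_\gamma=\sqrt{1+p^2}\,\big(1+t\eta-\gamma\big).
\end{equation}
\end{lemma}

\begin{proof}
The map $(\theta,\varphi)\mapsto n_{\theta+\varphi}n_\theta^{\top}$ embeds $(\R/\pi\Z)\times(\R/2\pi\Z)$ in the unit sphere of $\R^{2\times2}$ for the Frobenius norm.
So the function $\eta(\theta,\tan\varphi)$, defined for $|\varphi|<\pi/2$, extends to a smooth function $\hat\eta$ on this sphere.
The function $X\mapsto|X|(1+t\hat\eta(X/|X|))$ is convex for small $t$: on the sphere its Hessian annihilates $X$, and on $X^\perp$ it is close to the identity.
It is therefore the support function of a compact convex set $\B$.
Evaluating it at $X=\xi n_\theta^\top$ gives $\max_{B\in\B}\langle\xi,Bn_\theta\rangle=|\xi|(1+t\eta)$, while the control contributes $-\gamma|\xi|$.
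\end{proof}

\begin{theorem}\label{th:linear}
There are a compact convex set $\B\subset\R^{2\times2}$ and nonempty open intervals $I_0,I_1,\ldots\subset(1,\infty)$, converging to $1$, with the following property.
For $\gamma\in I_N$, the plant \eqref{eq:linear} is exponentially stabilized by a time-invariant controller of order $N$, and it is confined by no controller of smaller order, time-varying or not.
For each fixed $\gamma\in I_N$, the same holds for all compact convex sets sufficiently Hausdorff-close to $\B$, and in particular for some polytopes.
\end{theorem}

\begin{proof}
Exact curves $L_N$, invariant under $\theta\mapsto\theta+\pi$ and with indices exactly $0,\dots,N$, are chosen inductively, starting with $L_0:=\{p=0\}$.
Given $L_N$, take $\varepsilon_N\le1$ from Theorem~\ref{th:nec}.
Choose a smooth $\pi$-periodic $\eta_N\colon\cyl\to[0,1]$ that vanishes on an open neighborhood $\mathcal O_N$ of $L_N$ and equals $1$ where $\dist(\cdot,L_N)\ge\varepsilon_N/2$.
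Apply Lemma~\ref{lem:angle}(c) at a point of index $N$, and identically at its translate by $\pi$, to obtain $L_{N+1}\subset\mathcal O_0\cap\dots\cap\mathcal O_N$.
All the curves lie in $\{|p|\le1\}$.

Choose $c_N>0$ decreasing so quickly that $\eta:=\sum_Nc_N\eta_N$ is smooth and
\[
r_N:=\sum_{j>N}c_j\le c_N\varepsilon_N/48 .
\]
Take $t$ and $\B$ from Lemma~\ref{lem:realize}, put $I_N:=(1+tr_N,1+2tr_N)$, and let $\gamma\in I_N$.
On $L_N$ one has $\eta\le r_N$, so $H_\gamma<0$ there. Theorem~\ref{th:suff} gives a controller of order $N$.

For the lower bound, put $\kappa:=tc_N/4$ and note that $\dist(\cdot,L_N)\le1+|p|\le2\sqrt{1+p^2}$.
Where $\dist(\cdot,L_N)\ge\varepsilon_N/2$,
\[
H_\gamma\ge t(c_N-2r_N)\sqrt{1+p^2}\ge\kappa\dist(\cdot,L_N).
\]
Elsewhere $|p|\le2$, so $H_\gamma\ge-6tr_N\ge-\kappa\varepsilon_N/2$.
Thus $H_\gamma\ge\kappa(\dist(\cdot,L_N)-\varepsilon_N)$ on all of $\cyl$, and Theorem~\ref{th:nec} excludes every controller of order less than $N$.

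Finally, choose $\gamma'<\gamma<\gamma''$ in $I_N$.
A sufficiently small Hausdorff perturbation of $\B$ leaves the Hamiltonian between $H_{\gamma''}$ and $H_{\gamma'}$, so both arguments still apply.
\end{proof}

The last example shows that a negative index is an obstruction to continuous feedback specifically: one bit of discrete memory can succeed where no finite number of continuous states can.

\begin{example}
Take the graph of a smooth, odd, $\pi$-periodic function equal to $2z$ on $[-1,1]$, and apply the positive twist $(z,P)\mapsto(z+P/2,P)$.
The resulting exact curve contains the segments $p=\theta-k\pi$, $|p|\le2$, for $k\in\Z$, and these have index $0$.
Use Lemma~\ref{lem:angle}(c), $\pi$-periodically and near the points of the segments with $p=1.9$, to obtain an exact curve $L$ with points of index $-1$.
Apply Lemma~\ref{lem:realize} to a function $\eta\ge0$ that vanishes exactly on $L$.
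For $\gamma>1$ close to $1$, the function \eqref{eq:Hgamma} satisfies both hypotheses of Theorem~\ref{th:nec}, by the same estimates as above.
So no controller of any order confines \eqref{eq:linear}, even a time-varying one.

On the other hand, let a discrete mode $k$ be kept until $|\theta-k\pi|$ reaches $1.8$, and then be reset to the integer nearest to $\theta/\pi$. Only the parity of $k$ needs to be stored.
Put $p:=\theta-k\pi$ and $w:=-\gamma|x|\xi/|\xi|$.
Between resets $(\theta,p)\in L$, so $\rho+p^2/2$ decreases at a rate of at least $\gamma-1$.
At a reset, $|p|$ drops from $1.8$ to $\pi-1.8$, and resets are separated in time because $\dot\theta$ is bounded.
Hence $x$ converges to $0$ exponentially against every adversary.
\end{example}

\end{document}
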